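# Statistical Mechanics and the Inverse Problem of Visual Motion Estimation

Claude

*Autonomous unpublished manuscript*

---

Theories of optimal motion estimation start from a model of the visual world and derive a detector. Here we start from the detector and ask whether any world makes it optimal, and if so which one. We use the model of Potters and Bialek: a panoramic eye with finitely many spatial modes and white receptor noise, judged by squared error on a finite interval of continuous time. The ensemble of scenes is isotropic and independent of the motion, but otherwise arbitrary.

For Gaussian motion obeying a mild nondegeneracy condition, we show that the area under a velocity tuning curve is a fixed multiple of the log-likelihood of the stimulus. This leads to necessary and sufficient conditions for a detector to be optimal in some world. No nonzero correlator or finite Volterra series meets them exactly. When the law of the motion is known and nondegenerate, Gaussian or not, the mean response of a single optimal output determines the entire ensemble of scenes. A nonzero optimal estimate of the current velocity also determines the velocity autocorrelation up to a rational factor, among stationary Gaussian motions with analytic autocorrelation. We close with tests of optimality that assume Gaussian motion but need no model of natural scenes.

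## 1 Introduction

Suppose we lower the contrast of a drifting pattern, and a fly's motion-sensitive neuron reports a slower drift. One observer will call this a defect of a small brain. Another will say that it is the best guess available from noisy data, given the world in which flies live. The second answer is attractive, but as long as the world is ours to choose it is hard to see how it could be wrong. In this paper we determine, within a standard model, which detectors admit such an explanation and how much of the explanation the detector fixes.

### 1.1 Optimality and the choice of a world

Potters and Bialek [10] wrote the optimal velocity estimate as an expectation value in a field theory. They found a correlator at low signal-to-noise ratio and a ratio of gradients at high signal-to-noise ratio. They argued that the estimator must adapt to the ensemble of scenes, and they asked how an experimenter could recognize a device that embodies it.

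Beyond lowest order their answer used particular ensembles, and this has made the theory hard to test. Haag, Denk and Borst found that flies keep the signatures of a correlator even in strong signals [6]. Sinha, Bialek and de Ruyter van Steveninck found that, with measured natural statistics, the optimal local estimator is itself correlator-like over most of its range [13]. A disagreement with experiment can apparently always be blamed on the assumed world. This is a familiar objection to Bayesian theories of perception [3].

### 1.2 The inverse problem

We keep the eye of [10] and allow every isotropic world. The detector has one scalar output. With the model and nondegeneracy conditions stated below, we obtain four results.

1. **For Gaussian motion, we characterize the detectors that are optimal in some world** (Theorems 1 and 3). The class contains no nonzero finite Volterra series (Theorem 2).
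2. **For a known law of motion, the detector determines the world** (Theorem 4). Exact optimality therefore requires adaptation to every statistic of the scenes.
3. **The detector also determines the statistics of the motion, up to a discrete scale factor** (Theorem 5). This holds for a nonzero estimate of the current velocity, among stationary Gaussian velocities with analytic autocorrelation. The remaining ambiguity really occurs.
4. **Assuming the wrong world has an exact price** (Theorem 6). For Gaussian motion and scenes of finite mean energy, a weighted integral of the excess error over the variance of the motion equals a Kullback–Leibler divergence.

Some hypothesis on the motion is needed in the first result. Without one, every continuous rotation-invariant detector that is silent on a blank screen is close to an optimal one on any compact set of movies (Appendix).

### 1.3 Relation to previous work

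Work since [10] has pursued the forward problem for richer or measured ensembles [5, 13]; see [2] for a recent account. On the inverse side, priors have been inferred from optimal behavior [9, 14], but these are priors on the reported variable. Here the main unknown is the law of an infinite-dimensional variable, the scene, which the detector never reports.

Several of our tools are classical:

- The relation between a posterior mean and the derivative of a log-likelihood is Tweedie's formula [12, 11]. The formula for the next derivative is in [7].
- Bayes rules for exponential families have been characterized through Laplace transforms [1].
- Theorem 6 is modeled on Verdú's formula for mismatched denoising [15].
- Complex zeros of partition functions go back to Yang and Lee [17]. Zhang recently used complex singularities to prove divergence of the low signal-to-noise expansion in scalar denoising [18].

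What we add rests on a boundary condition at infinite velocity, which connects every movie to the blank screen. To our knowledge the resulting area law, characterization and uniqueness theorems are new.

## 2 A Simple Example

Let $s$ be Gaussian with mean zero, variance $\sigma^2$ and density $\gamma$. We observe $w=s+r$, where $r$ is independent of $s$ and has density $q$. Put
$$p(w)=\int\gamma(s)\,q(w-s)\,ds .$$
Since $s\gamma=-\sigma^2\gamma'$, the posterior mean $F(w)$ of $s$ satisfies
$$F=-\sigma^2\,\partial_w\log p,\qquad \partial_wF=1-\frac{{\rm Var}(s\,|\,w)}{\sigma^2}. \tag{1}$$
These identities do not need $q$ to be normalized. They hold for any nonzero $q\ge0$ with $\int q(r)(1+r^2)^{-1}dr<\infty$.

Integrating $F$ recovers $\log p$ up to a constant. In vision, $w$ becomes a velocity added to a movie, and the integration compares the movie only with moved copies of itself. This leaves a separate unknown constant for every pattern and every contrast.

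In continuous time, however, any movie that moves fast enough fuses into a blank screen, and this fixes all the constants at once. Fusion also holds for complex movies, where it constrains the zeros of the partition function.

## 3 The Optimal Estimator in an Arbitrary World

### 3.1 The model

The eye transmits $N$ spatial Fourier modes with nonzero integer wavenumbers $k_1,\dots,k_N$. Repetitions are allowed, so the eye may have several rows. The uniform mode is omitted.

A *movie* is an element of $H=L^2([0,T];\mathbb C^N)$, regarded as a real Hilbert space with
$$\langle x,y\rangle={\rm Re}\int_0^T\sum_j\bar x_jy_j\,dt .$$
Moving a movie along a trajectory $\phi(t)$ is the orthogonal map
$$(U_\phi v)_j(t)=e^{ik_j\phi(t)}v_j(t).$$

A *world* is any probability law for a scene $C\in H$ that is invariant under constant rotations. Optical blur and photon flux are absorbed into $C$. No moments, stationarity or Gaussianity are assumed.

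A *motion* is a joint law for a trajectory $\theta(t)$, with right-continuous paths and $\theta(0)=0$, and a real quantity $s$ to be estimated. We assume that $s$ has mean zero and finite variance. The receptors report
$$V=X+\eta,\qquad X=U_\theta C,$$
where $C$, $(\theta,s)$ and the white noise $\eta$ are independent. Concretely, we fix an orthonormal basis $e_i$ and independent standard Gaussians $\eta_i$, and set $\langle x,\eta\rangle=\sum_i\langle x,e_i\rangle\eta_i$ wherever this converges.

Let $\mathbb E$ average over world and motion, and $\mathbb E_\eta$ over noise. The least-mean-square estimate of $s$ is
$$F(V)=\frac{\mathbb E\big[s\,e^{\langle X,V\rangle-|X|^2/2}\big]}{Z(V)},\qquad Z(V)=\mathbb E\,e^{\langle X,V\rangle-|X|^2/2}. \tag{2}$$
The partition function $Z$ is the likelihood of the data relative to pure noise.

Each movie $v$ has two associated responses. The *bare response* $F(v)$ is the input–output function, of the kind expanded as a Volterra series in [10]. The *mean response* $\bar F(v)=\mathbb E_\eta F(v+\eta)$ is what one measures by showing $v$ repeatedly to a noisy eye.

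Call a function $b(t)$ a *sweep* if it is continuously differentiable and $b'\ne0$ almost everywhere. Our usual assumption is the following.

**(G)** *The pair $(\theta,s)$ is centered and jointly Gaussian, $\theta$ has continuous paths, $\sigma^2=\mathbb Es^2>0$, and $h(t)=\mathbb E[s\theta(t)]/\sigma^2$ is a sweep.*

We then write $v_w=U_{wh}v$ and call the response to $v_w$, as a function of $w$, a *tuning curve*. There are two main examples.

- **Brownian motion.** Let $\theta$ have diffusion constant $D$, as in [10], and let $s=\theta(T)/T$ be the average velocity. Then $\sigma^2=2D/T$ and $h(t)=t$, so $w$ is an added constant velocity.
- **Correlated velocity.** Let $\dot\theta$ be stationary and Gaussian, with a continuous autocorrelation $\Gamma$ that is nonzero almost everywhere. Let $s=\dot\theta(T-\Delta)$ with $0\le\Delta\le T$. Then $F$ is the causal velocity estimate with delay $\Delta$, and $h'(t)=\Gamma(t-T+\Delta)/\Gamma(0)$.

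### 3.2 Noise averages and fusion

If $M>\max|k_j|$, the copies of a movie rotated by $M$ equally spaced angles sum to zero. Hence:

$(*)$ *A convex function on $H$ that is invariant under constant rotations has its minimum at $0$.*

Let $H_{\mathbb C}$ be the complexification of the real space $H$. For $z\in H_{\mathbb C}$,
$$\big|e^{\langle X,z\rangle-|X|^2/2}\big|\le e^{|{\rm Re}\,z|^2/2}. \tag{3}$$
So the numerator and denominator in (2) extend to entire functions on $H_{\mathbb C}$. For bounded $b$, the map $U_{wb}$ is the exponential of $w$ times a bounded operator, and is entire in $w$.

**Lemma 1.**

*(a) We have $Z(\eta)\ge Z(0)>0$ almost surely. The variables $\log Z(\eta)$ and $F(\eta)$ are square integrable. So is the posterior variance of $s$, if $\mathbb Es^4<\infty$.*

*(b) If $G(\eta)$ is square integrable, then $\bar G(v)=\mathbb E_\eta G(v+\eta)$ extends to an entire function, is bounded on bounded sets, and determines $G$ almost surely.*

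*Proof.* (a) By isotropy we may average the integrand of $Z$ over the $M$ rotated copies of $X$. The inequality of arithmetic and geometric means gives $Z(\eta)\ge Z(0)$. Together with $\mathbb E_\eta Z=1$, this gives $\log Z$ all moments. It also shows that the posterior mean of $|s|^p$ has noise average at most $\mathbb E|s|^p/Z(0)$.

(b) Put $\mathcal E_v=e^{\langle v,\eta\rangle-|v|^2/2}$. The Cameron–Martin formula gives $\bar G(v)=\mathbb E_\eta[G\,\mathcal E_v]$. The exponentials $\mathcal E_v$ depend analytically on $v$ in $L^2$, satisfy $\mathbb E_\eta[\mathcal E_v\mathcal E_y]=e^{\langle v,y\rangle}$, and span a dense subspace [8]. ∎

**Lemma 2 (fusion).** *Let $b$ be a sweep and let $w\to\pm\infty$ through real values. For all $x,v\in H$, all $z\in H_{\mathbb C}$ and all square integrable $G$,*
$$\langle x,U_{wb}v\rangle\to0,\qquad Z(U_{wb}z)\to Z(0),\qquad \bar G(U_{wb}v)\to\bar G(0).$$

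*Proof.* The inner product is the real part of a finite sum of integrals $\int f(t)e^{ik_jwb(t)}dt$ with $f$ integrable. The set where $b'\ne0$ is a countable union of intervals. On each we change variables and apply the Riemann–Lebesgue lemma.

The second limit follows from the first by (3) and dominated convergence. Finally, the variables $\mathcal E_{U_{wb}v}$ are bounded in $L^2$, and their inner product with each $\mathcal E_y$ tends to $1$. They therefore converge weakly to the constant $1$, which gives the third limit. ∎

### 3.3 The area under the tuning curve

**Theorem 1.** *Assume (G). In every world and for every movie $v$, the following hold.*

*(a) As improper integrals,*
$$\frac1{\sigma^2}\int_0^\infty F(v_w)\,dw=\log\frac{Z(v)}{Z(0)}=:A(v), \tag{4}$$
$$\frac1{\sigma^2}\int_0^\infty \bar F(v_w)\,dw=\mathbb E_\eta\log\frac{Z(v+\eta)}{Z(\eta)}=:B(v). \tag{5}$$
*The corresponding integrals over the whole real line vanish.*

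*(b) The functions $A$ and $B$ are convex and nonnegative, and they vanish at $0$.*

*(c) The slopes of the tuning curves obey*
$$\partial_wF(v_w)\le1,\qquad \partial_w\bar F(v_w)\le1-e^{-|v|^2/2}. \tag{6}$$

*Proof.* Write $\theta=sh+\theta_0$, with $\theta_0$ independent of $s$, and put $X_0=U_{\theta_0}C$. Let $V$ be either $v$ or $v+\eta$. Define $V_w$ by $\langle x,V_w\rangle=\langle U_{-wh}x,V\rangle$. Then
$$Z(V_w)=\int\gamma(s)\,q(w-s)\,ds,\qquad q(r)=\mathbb E\,e^{\langle X_0,V_r\rangle-|X_0|^2/2}. \tag{7}$$
Posterior moments of $s$ are obtained by inserting powers of $s$ in this integral.

For $V=v$ the function $q$ is bounded, by (3). For $V=\eta$ each $q(r)$ has noise average $1$, so $\int q(r)(1+r^2)^{-1}dr<\infty$ almost surely. The same is then true for $v+\eta$, whose law is equivalent to that of $\eta$. Thus (1) applies:
$$F(V_w)=-\sigma^2\partial_w\log Z(V_w),\qquad \partial_wF(V_w)=1-\rho(V_w), \tag{8}$$
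where $\rho\ge0$ is the posterior variance of $s$ divided by $\sigma^2$.

(a) Integrate the first identity from $0$ to $w$. In the noisy case, average over $\eta$. This is justified by Lemma 1, because $V_w$ has the law of $v_w+\eta$ and $|v_w|=|v|$. Now let $w\to\pm\infty$ and apply Lemma 2, with $G=\log Z$ in the noisy case.

(b) Hölder's inequality makes $\log Z$ convex. Nonnegativity follows from $(*)$.

(c) The first bound is in (8). Integrating the second identity in (8), averaging and differentiating gives $\partial_w\bar F(v_w)=1-\bar\rho(v_w)$. For $v=0$ the left side vanishes, so $\bar\rho(0)=1$. The function
$$e^{|v|^2/2}\,\bar\rho(v)=\mathbb E_\eta\big[\rho(\eta)\,e^{\langle v,\eta\rangle}\big]$$
is convex and invariant under constant rotations. By $(*)$ it is at least $1$. ∎

**Lemma 3.** *Assume (G). If $F(v_w)$ is not identically zero, then $Z(v_w)$ vanishes at some complex $w$.*

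*Proof.* Write (7) as $\int\gamma(w-r)q(r)\,dr$ with $q$ bounded. This gives $|Z(v_w)|\le K e^{({\rm Im}\,w)^2/2\sigma^2}$ for a constant $K$. By Hadamard's theorem, such a function without zeros is the exponential of a polynomial of degree at most two. It tends to $Z(0)>0$ along the real axis, so it is constant. Then (8) gives $F(v_w)\equiv0$. ∎

### 3.4 Correlators and perturbation theory

Multiply a movie by a contrast factor $\lambda$. A correlator has a response of the form $\lambda^2p(w)$. A finite Volterra series gives a finite sum of products of a function of $\lambda$ and a function of $w$. This remains true if each term is given a gain control that depends on contrast alone.

**Theorem 2.** *Assume (G), and fix a world and a movie $v$. Let $f(\lambda,w)$ be either $F(\lambda v_w)$ or $\bar F(\lambda v_w)$, and suppose that $f$ is not identically zero.*

*(a) There is no open rectangle on which $f$ is a finite sum $\sum_i g_i(\lambda)p_i(w)$.*

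*(b) For the bare response, the Taylor series in $\lambda$ has a finite radius of convergence for all but countably many real $w$.*

*Proof.* (a) Suppose that $f$ is a sum of $m$ products on a rectangle. Then every determinant $\det f(\lambda_i,w_j)$ of order $m+1$ vanishes there. Since $f$ is real analytic, these determinants vanish everywhere. So the functions $f(\lambda,\cdot)$ span a finite-dimensional space.

Let $\Phi_\lambda(w)$ be $A(\lambda v_w)$ or $B(\lambda v_w)$, as appropriate. It vanishes at $\pm\infty$ and has derivative $-f/\sigma^2$. Hence the $\Phi_\lambda$ also span a finite-dimensional space.

We have $\Phi_{\lambda_0}(w_0)>0$ for some $\lambda_0>0$ and some $w_0$. Convexity in $\lambda$ then gives $\|\Phi_\lambda\|_\infty\to\infty$ as $\lambda\to\infty$. A subsequence of $\Phi_\lambda/\|\Phi_\lambda\|_\infty$ converges uniformly to a nonzero function vanishing at $\pm\infty$. By (6), $\Phi_\lambda+w^2/2\sigma^2$ is convex in $w$, so the limit is convex. But a convex function vanishing at both ends of the line is zero.

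(b) Let $G(\lambda,w)=Z(\lambda v_w)$, an entire function on $\mathbb C^2$, so that $f=-\sigma^2\partial_wG/G$. The zero set of $G$ contains no line $w={\rm const}$, because $G(0,w)=Z(0)$. By Lemma 2 it contains no line $\lambda={\rm const}$.

Apart from countably many points, the zero set is therefore locally a graph $\lambda=\ell(w)$ with $\ell'\ne0$. Near such a point $G$ is $(\lambda-\ell(w))^m$ times a nonvanishing function, so $f(\cdot,w)$ has a pole.

Suppose the radius of convergence is infinite for uncountably many real $w$. Then $G(\cdot,w)$ has no zeros for uncountably many real $w$. For these, (3) and Hadamard's theorem show that $\log G$ has degree at most two in $\lambda$. The Taylor coefficients of $\log G$ at $\lambda=0$ are entire in $w$, so those of order three and higher vanish identically. Thus $G$ is the exponential of an entire function and has no zeros. Lemma 3 gives $f\equiv0$, a contradiction. ∎

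The optimal response is a smooth function of real contrast, in keeping with the smooth crossover described in [10]. Its Volterra series nevertheless diverges at high contrast, outside the exceptions stated in (b).

## 4 Characterization

### 4.1 Which detectors are optimal?

Equation (4) tells us how to build a candidate partition function from a given device. We now decide when this candidate comes from a world.

Let $\zeta(\theta)=\sum_lc_l\theta(t_l)$ range over finite linear combinations, and put $a_\zeta(t)=\mathbb E[\zeta\theta(t)]$. Every optimal bare response is continuous and invariant under constant rotations, so we restrict attention to such functions.

**Theorem 3.** *Fix a motion satisfying (G). A continuous function $F:H\to\mathbb R$, invariant under constant rotations, is the optimal bare response for some world if and only if the following three conditions hold.*

*(i) The improper integral $A(v)=\sigma^{-2}\int_0^\infty F(v_w)\,dw$ converges and is continuous in $v$.*

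*(ii) With*
$$L(v,\zeta)=\exp\big[A(U_{-a_\zeta}v)+\tfrac12\mathbb E\zeta^2\big],$$
*every finite matrix $L(v^{(i)}+v^{(j)},\zeta^{(i)}+\zeta^{(j)})$ is positive semidefinite.*

*(iii) The averages $\mathbb E_\eta\exp A\big(\sum_{i\le n}\eta_ie_i\big)$ are bounded in $n$.*

We use the multivariate Bernstein–Widder theorem [4]. It states that a continuous real function $L$ on $\mathbb R^n$, for which all matrices $L(x^{(i)}+x^{(j)})$ are positive semidefinite, is the two-sided Laplace transform of a unique finite positive measure.

*Proof of necessity.* Let $\tilde{\mathbb E}$ denote the average with weight $e^{-|C|^2/2}/Z(0)$. This weight leaves the motion unchanged and independent of the scene. Theorem 1 gives (i), with $e^{A(v)}=\tilde{\mathbb E}e^{\langle X,v\rangle}$.

Weighting the Gaussian law of $\theta$ by $e^{\zeta-\mathbb E\zeta^2/2}$ shifts it by $a_\zeta$. Hence
$$L(v,\zeta)=\tilde{\mathbb E}\,e^{\langle X,v\rangle+\zeta(\theta)}, \tag{9}$$
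which gives (ii). The averages in (iii) are at most $\tilde{\mathbb E}e^{|X|^2/2}=1/Z(0)$.

*Proof of sufficiency.* We first construct a joint law satisfying (9). Condition (i) at $v=0$ forces $F(0)=0$, so $A(0)=0$.

Restrict $L$ to finitely many basis vectors $e_i$ and finitely many times from a countable dense set. The Bernstein–Widder theorem gives probability measures, which are consistent by uniqueness. Kolmogorov's theorem combines them into a joint law for coordinates $X_i$ and values $\theta(t_l)$. Call its average $\tilde{\mathbb E}$.

Setting $v=0$ shows that the values $\theta(t_l)$ have the prescribed Gaussian law, so they extend to a continuous path. The $n$th average in (iii) equals $\tilde{\mathbb E}\exp(\frac12\sum_{i\le n}X_i^2)$. Hence $X=\sum X_ie_i$ lies in $H$, and
$$\tilde{\mathbb E}\,e^{|X|^2/2}<\infty. \tag{10}$$
By continuity, (9) holds for all $v\in H$.

Next we show that the scene $C=U_{-\theta}X$ is independent of the motion. The definition of $L$ gives
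$$e^{-\mathbb E\zeta^2/2}\,L(v,\zeta+\zeta')=e^{\zeta'(a_\zeta)}\,L(U_{-a_\zeta}v,\zeta').$$
Read both sides as Laplace transforms in $(v,\zeta')$. They say that weighting the law of $(X,\theta)$ by $e^{\zeta-\mathbb E\zeta^2/2}$ produces the law of $(U_{a_\zeta}X,\theta+a_\zeta)$. This transformation leaves $C$ unchanged. Thus, for every bounded measurable $g$,
$$\tilde{\mathbb E}\big[g(C)\,e^{\zeta-\mathbb E\zeta^2/2}\big]=\tilde{\mathbb E}\,g(C).$$
These exponentials span a dense subspace of the square integrable functions of $\theta$. Therefore $C$ is independent of $\theta$.

The law of $C$ is isotropic, because $L$ is invariant under constant rotations of $v$. Weight this law by $e^{|C|^2/2}$ and normalize it, as (10) permits. The result is a world with $\log[Z(v)/Z(0)]=A(v)$. By (8), its optimal bare response is $-\sigma^2\partial_wA(v_w)|_{w=0}$. By (i), this is $F(v)$. ∎

### 4.2 Reading off the world

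For uniqueness the motion need not be Gaussian. It is enough to assume the following.

**(N)** *Whenever $q_1,\dots,q_n\in\{\pm k_1,\dots,\pm k_N\}$ sum to zero, with $n\ge2$,*
$$\mathbb E\big[s\,e^{i\sum_lq_l\theta(t_l)}\big]\ne0\quad\text{for almost all }(t_1,\dots,t_n).$$

Condition (G) implies (N). The average is then a nonzero multiple of $\sum_lq_lh(t_l)$, and the level sets of a sweep have measure zero.

Condition (N) also allows saccades. Let $\theta$ be a symmetric Lévy process of finite variance, with $\mathbb Ee^{iq\theta(t)}=e^{-t\psi(q)}$, and let $s=\theta(T)/T$. For ordered times, with $t_0=0$, the average is a nonzero multiple of
$$\sum_l(t_l-t_{l-1})\,\psi'(q_l+\dots+q_n).$$
The coefficient of $t_n$ is $\psi'(q_n)$. So (N) holds provided $\psi'(k_j)\ne0$ for each $j$.

We first pass from the measurable mean response to the bare response.

**Lemma 4.** *If two pairs of world and motion have the same mean response, they have the same bare response.*

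*Proof.* For pair $i$, define measures on $H$ by
$$\nu_i(dx)=\mathbb E[e^{-|X|^2/2};X\in dx],\qquad \nu_i'(dx)=\mathbb E[s\,e^{-|X|^2/2};X\in dx].$$
Let $\alpha=\nu_1'*\nu_2-\nu_2'*\nu_1$. For $V=v$, and almost surely for $V=v+\eta$,
$$\int e^{\langle x,V\rangle}\alpha(dx)=Z_1(V)Z_2(V)\,[F_1(V)-F_2(V)], \tag{11}$$
with absolute convergence.

By Lemma 1, $F_1(\eta)=F_2(\eta)$ almost surely. By the Cameron–Martin formula, (11) then vanishes almost surely at $V=v+\eta$, simultaneously for all finite rational combinations $v$ of the $e_i$.

Fix such an $\eta$, chosen so that $\langle x,\eta\rangle$ also converges for $|\alpha|$-almost every $x$. Every finite-dimensional marginal of the signed measure $e^{\langle x,\eta\rangle}\alpha(dx)$ has an everywhere convergent Laplace transform that vanishes at rational points. This measure is therefore zero. The factor $e^{\langle x,\eta\rangle}$ is positive, so $\alpha=0$. Now use (11) at $V=v$. ∎

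**Theorem 4.** *Fix a motion satisfying (N). Two worlds with the same mean response, or with the same bare response, are equal.*

*Moreover, let $\mathcal W$ be a family of worlds that is compact under weak convergence, and let $\epsilon>0$. There are finitely many movies and a $\delta>0$ such that any two worlds in $\mathcal W$ whose mean responses to these movies agree within $\delta$ are within Prokhorov distance $\epsilon$.*

*Proof.* By Lemma 4 we may work with the bare response. With $\tilde{\mathbb E}$ as in Section 4.1,
$$\tilde{\mathbb E}\big[s\,e^{\langle X,v\rangle}\big]=F(v)\;\tilde{\mathbb E}\,e^{\langle X,v\rangle}. \tag{12}$$
Write $C^+=C$ and $C^-=\bar C$, and consider the $n$-point functions
$$c_n=\tilde{\mathbb E}\prod_{l=1}^nC_{j_l}^{\epsilon_l}(t_l),\qquad q_l=\epsilon_lk_{j_l}.$$
They are square integrable functions of the times. Isotropy gives $c_n=0$ unless $\sum q_l=0$. By independence, the corresponding $n$-point functions of $X$, without and with a factor $s$, are
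$$c_n\,\mathbb E\,e^{i\sum q_l\theta(t_l)}\qquad\text{and}\qquad c_n\,\mathbb E\big[s\,e^{i\sum q_l\theta(t_l)}\big].$$

Since $F(0)=0$, the term of degree $n$ on the right of (12) is fixed by $F$ and the functions $c_{n'}$ with $n'<n$. By polarization it fixes the second of the two products above. By (N) it fixes $c_n$.

Induction gives all moments of the weighted law of $C$. Its Laplace transform is entire, so the moments determine it. Removing the weight gives the world.

For the second statement, we check that $\bar F(v)$ depends continuously on the world. We have $\|\mathcal E_x-\mathcal E_y\|_{L^1}\le\min(2,|x-y|)$. By Skorokhod's representation, weak convergence of worlds therefore makes the numerator and denominator of $F(\eta)$ converge in $L^1$. The variables $F(\eta)$ converge in probability. They are bounded in $L^2$, because $\mathbb E_\eta F^2\le\mathbb Es^2/Z(0)$ and $Z(0)$ has a positive limit. Hence they converge weakly in $L^2$, and $\bar F(v)$ converges.

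The pairs of worlds in $\mathcal W$ at distance at least $\epsilon$ form a compact set. By the first statement, this set is covered by the open sets $\{|\bar F_1(v)-\bar F_2(v)|>\delta\}$, with $v\in H$ and $\delta>0$. Take a finite subcover. ∎

### 4.3 Reading off the motion

At each order of perturbation theory, the statistics of the scene appear multiplied by those of the motion. It may seem that the two cannot be separated when both are unknown. They can be separated by the complex zeros of $Z$.

**Theorem 5.** *Consider two pairs of world and motion, both satisfying (G). Suppose that the functions $a_i(t)=\mathbb E_i[s\theta(t)]$ are real analytic on $(0,T)$. If the two pairs have the same mean response, and it is not identically zero, then*
$$a_2=\frac mn\,a_1 .$$
*Here $m$ and $n$ are positive integers, and $m$ depends only on the first pair.*

*Conversely, suppose that $|C|$ is bounded in the first world. Then for every positive integer $n$ there is a world that gives the same estimator when the covariance of $(\theta,s)$ is divided by $n$.*

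*Proof.* By Lemma 4 the two pairs have a common bare response $F$. It is not identically zero. Otherwise (4) would make $Z_1$ constant, forcing $X=0$ and a zero mean response.

Choose $v$ with $F(v)\neq0$, and define entire functions on $\mathbb C^2$ by
$$G_i(x,y)=Z_i(U_{xa_1+ya_2}v).$$
Equation (8), applied to each pair, expresses the same response in two ways. For real $x,y$, and hence as meromorphic functions,
$$\frac{\partial_xG_1}{G_1}=\frac{\partial_yG_2}{G_2}. \tag{13}$$

By Lemma 3, $G_1$ has zeros. They are not isolated, whereas the singular points of the curve $G_1G_2=0$ are isolated. So we can choose a zero $(x_0,y_0)$ of $G_1$ near which this curve is $\{f=0\}$, with $df\ne0$. Locally, $G_i$ is $f^{m_i}$ times a nonvanishing function, where $m_1\ge1$ and $m_2\ge0$. Equation (13) becomes
$$(m_1\partial_x-m_2\partial_y)f=f\times(\text{a holomorphic function}).$$

Along the line through $(x_0,y_0)$ in the direction $(m_1,-m_2)$, this is a linear differential equation for $f$ with initial value zero. Hence $G_1$ vanishes on part of that line, and so on all of it. In other words,
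$$Z_1(U_{wb}z)=0\quad\text{for all real }w,$$
where $b=m_1a_1-m_2a_2$ and $z=U_{x_0a_1+y_0a_2}v\in H_{\mathbb C}$.

By Lemma 2, $b$ cannot be a sweep. It is analytic and $b(0)=0$, so $b=0$. Since $a_1\ne0$, it follows that $m_2\ge1$ and $a_2=ra_1$ with $r>0$.

Equation (8) now gives
$$\partial_x\log Z_1(U_{xa_1}v)=r\,\partial_x\log Z_2(U_{xa_1}v).$$
Fix a zero of $x\mapsto Z_1(U_{xa_1}v)$, and let $m$ be its multiplicity. This choice involves only the first pair. Comparing residues gives $m=rn$ for a positive integer $n$.

For the converse, take $n$ independent replicas $(C_l,\theta_l,s_l)$ of the first pair. The averages $(\bar\theta,\bar s)$ have the original covariance divided by $n$. They are independent of the differences $\theta_l-\bar\theta$. Form a scene of $n$ transparent layers,
$$C'=\sum_lU_{\theta_l-\bar\theta}C_l ,$$
and weight the joint law in proportion to $\exp(\frac12|C'|^2-\frac12\sum_l|C_l|^2)$.

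This weight is bounded, and it preserves isotropy and independence from $(\bar\theta,\bar s)$. Since $U_{\bar\theta}C'=\sum_lU_{\theta_l}C_l$, the new partition function is proportional to $Z^n$. In (8), the factor $n$ cancels against the new variance $\sigma^2/n$. The estimator is unchanged. ∎

**Corollary.** *Let $s=\dot\theta(T)$, and consider all stationary Gaussian velocities with a nonzero continuous autocorrelation $\Gamma$ that is analytic at positive lags. A nonzero optimal mean response confines $\Gamma$ on $[0,T]$ to a sequence $\Gamma_*,\Gamma_*/2,\Gamma_*/3,\dots$. For each member there is at most one world. The same holds for the diffusion constant among Brownian motions with $s=\theta(T)/T$.*

*Proof.* In the first case $a'(t)=\Gamma(T-t)$, and in the second $a'(t)=2D/T$. Apply Theorems 5 and 4. ∎

### 4.4 The cost of assuming the wrong world

The uniqueness theorems concern responses to stimuli of our choosing. There is also a quantitative statement about performance in the natural ensemble.

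Assume (G) and write $\theta=sh+\theta_0$ as before. Keep the law of $\theta_0$ fixed, but let the variance of $s$ take any value $u\ge\sigma^2$. In the Brownian example this adds an independent Gaussian constant drift.

Suppose that the true world is $\mu_1$, but we use the estimator that is optimal for $\mu_2$ at the same $u$. Let $R(u)$ be the resulting excess mean-square error. Let $P_i$ be the law of the receptor signals in world $\mu_i$ at $u=\sigma^2$.

**Theorem 6.** *Assume (G), and suppose that $\mathbb E|C|^2<\infty$ in the true world. Then*
$$\int_{\sigma^2}^\infty\frac{R(u)}{2u^2}\,du=D_{\rm KL}(P_1\|P_2).$$

*Proof.* Let $z_i(u,w)=Z_i(\eta_w)$, computed at variance $u$. By (7), it almost surely solves $\partial_uz=\frac12\partial_w^2z$. Therefore $\Psi=z_1\log(z_1/z_2)$ satisfies
$$\partial_u\Psi-\tfrac12\partial_w^2\Psi=-\tfrac12z_1\big[\partial_w\log(z_1/z_2)\big]^2 . \tag{14}$$
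The excess error is $R(u)=\mathbb E_\eta[z_1(F_1-F_2)^2]$. By (8), the noise average of the right side of (14) is $-R(u)/2u^2$.

The average $K(u)=\mathbb E_\eta\Psi$ does not depend on $w$, and it is the divergence at variance $u$. Convexity and Lemma 1 give
$$K(u)\le\tfrac12\mathbb E_1|C|^2-\log Z_2(0).$$
Since $\Psi\ge z_1-z_2$, the average of $|\Psi|$ is also bounded.

Multiply (14) by a smooth, nonnegative, compactly supported function of $w$ with integral one. Integrate over $w$ and over $\sigma^2\le u\le u_1$, move the two derivatives in $w$ onto the test function, and average. The second-derivative term vanishes, leaving
$$K(\sigma^2)-K(u_1)=\int_{\sigma^2}^{u_1}\frac{R(u)}{2u^2}\,du .$$

It remains to show that $K(u)\to0$. Let $\gamma_u$ be the centered Gaussian density of variance $u$, and put $M_x=\int\gamma_u(r)\,\mathcal E_{x_r}\,dr$. Then $z_i(u,0)=\mathbb E_iM_{X_0}$. For each $x$, fusion gives
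$$\|M_x-1\|_{L^2}^2=\int\gamma_{2u}(r)\big(e^{\langle x,x_r\rangle}-1\big)\,dr\longrightarrow0 .$$
We also have
$$\|M_x-1\|_{L^1}\le2,\qquad 0\le\mathbb E_\eta[M_x\log M_x]\le\min\big(\tfrac12|x|^2,\|M_x-1\|_{L^2}^2\big).$$
By convexity and dominated convergence, both $z_i$ tend to $1$ in $L^1$, and $\mathbb E_\eta[z_1\log z_1]\to0$.

Finally, the negative part of $\log z_2$ is bounded by Lemma 1 and tends to zero in probability. Its average against $z_1$ therefore tends to zero. Hence $K(u)\to0$. ∎

## 5 Comparison with Experiment

Under (G), the following predictions hold for the mean response in every world. In the Brownian example they can be tested by adding a constant velocity to a fixed movie.

- **Low contrast must reduce the velocity gain.** By (6), the gain is at most $1-e^{-|v|^2/2}$. Here $|v|^2$ is the total signal-to-noise ratio of the stimulus, which can be measured in the receptors. Slowing at low contrast has been derived before for particular models [16]; this bound needs no model of the scene.
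- **The area under the tuning curve cannot saturate with contrast.** It is a convex function of the movie, so $B(\lambda v)\ge\lambda B(v)$ for $\lambda\ge1$. This test does not depend on the units of the response.
- **Tuning curves must broaden.** Suppose that the curves vanish at $w=0$ and are nonnegative for $w>0$, and that $B(v)>0$. Their slope is at most one, so their area is at least half the square of their peak. Their width, defined as area divided by peak, is therefore at least $\sqrt{\sigma^2\lambda B(v)/2}$ for $\lambda\ge1$.

Thus a tuning curve that keeps its shape while its height saturates with contrast cannot be explained by a different choice of natural scene statistics.

### 5.1 Scope of the tests

A mixture of worlds is a world, so adaptation to the scene within a trial is already included. The state of adaptation before the trial must be held fixed. Adaptation to an unknown variance of the motion corresponds to a non-Gaussian law and lies outside (G).

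The area involves the whole tuning curve, including its tails. Measurements over a limited range of speeds do not settle it without further assumptions, and we have analyzed no data. Theorem 2 excludes exact optimality; it does not say that a correlator performs badly. The stability in Theorem 4 needs a compact family of worlds and comes with no rate. We have not treated aliasing, colored receptor noise or other loss functions.

### 5.2 Summary

In this model, with motion satisfying (G), optimality can be tested without specifying the world. The tuning curves give a candidate likelihood, and Theorem 3 decides whether it belongs to a world. If it does, that world is unique. For the two classes of motion in the Corollary, a nonzero optimal output also fixes the statistics of the animal's own movement, up to a discrete scale factor.

## Appendix

We show that the freedom to choose an arbitrary law of motion would remove the constraints on the bare response.

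**Proposition.** *Let $G$ be continuous on $H$ and invariant under constant rotations, with $G(0)=0$. For every compact $\mathcal K\subset H$ and every $\epsilon>0$, there are a world and a motion with smooth paths and $s=\theta(T)/T$ such that $|F-G|<\epsilon$ on $\mathcal K$.*

*Proof.* Enlarge $\mathcal K$ so that it contains $0$ and is invariant under constant rotations. By the Stone–Weierstrass theorem, $G$ is uniformly approximated on $\mathcal K$ by linear combinations of exponentials $e^{\langle x,v\rangle}$. Average over constant rotations and subtract the value at $0$. It is then enough to treat
$$G=\sum_{j=1}^mc_j(I_j-1),$$
where $I_j(v)$ is the rotation average of $e^{\langle x_j,v\rangle}$.

Fix $0<\delta<1/m$. Put $s_j=(m+1)c_j/\delta$ for $j\ge1$, and $s_0=-\sum_{j\ge1}s_j$. Let the motion choose uniformly among the paths
$$\theta_j(t)=s_jt+\Lambda j\,t(T-t),\qquad 0\le j\le m.$$
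We specify the world through its weighted law $\tilde{\mathbb E}$. Give weight $\delta$ to each scene $U_{-\theta_j}x_j$, $j\ge1$, at a uniformly random orientation. Give the remaining weight to the blank scene.

The function $t(T-t)$ is a sweep. As $\Lambda\to\infty$, Lemma 2 shows that scene $j$ fuses to a blank under every motion except $\theta_j$. The convergence is uniform on $\mathcal K$ by compactness. Hence
$$F\longrightarrow\frac{\sum_jc_j(I_j-1)}{1+\frac{\delta}{m+1}\sum_j(I_j-1)}$$
uniformly on $\mathcal K$. Now let $\delta\to0$. ∎
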